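\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}}

\title{A Short Convergence Proof for Learned Manifold Random Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of Learned Manifold Random Search (LMRS), the derivative-free
method of Sener and Koltun. Its original analysis combines Stokes' theorem on a manifold,
a regret bound, and martingale concentration. We prove the same theorem in under a page
from Taylor's inequality and the covariance of a random unit vector. The reason is that a
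step within any subspace is, to first order, never uphill on average. The learner therefore
needs no analysis. Our proof tunes the free parameters differently, drops all assumptions
on the manifold, and improves the rate to $O(\sqrt{d/T})$ after $T$ steps in dimension $d$.
Separately, we show that the theorem becomes false if the original mixing weight is imposed
without further hypotheses, or if paired evaluations do not share their noise.
\end{abstract}

\section{Introduction}

Random search minimizes a function by comparing its values at random perturbations of the
current point. It needs no gradients, but its cost grows with the dimension $d$.
\citet{SK} proposed to reduce this cost by learning an $n$-dimensional manifold during the
search. Their method, LMRS, mixes directions from the learned tangent space with directions
from the whole space. Their Theorem~1 states that, with one direction of each kind per step,
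the average squared gradient $R_T=\frac1T\sum_{t=1}^T\E\|\nabla f(x^t)\|^2$ satisfies
\begin{equation}\label{eq:sk}
R_T=O\Big(d^{\frac12}T^{-1}+\big(d^{\frac12}+n+nd^{\frac12}\big)T^{-\frac12}
+\big(n^{\frac23}+d^{\frac12}n^{\frac23}\big)T^{-\frac13}\Big).
\end{equation}
The step size, perturbation radius, and mixing weight are left open in that statement and
are chosen in the proof.

The original proof treats the error of the learned manifold as a bias in the gradient
estimate. It relates this bias to an empirical loss through Freedman's inequality, and then
bounds the loss by an online learning argument. Most of the work thus concerns the learner.
\emph{How much does one need to know about the learner to obtain \eqref{eq:sk}?}

We show that it is enough to know that the learner does not see the future. Up to a Taylor
remainder, the estimate from a subspace has mean $P\nabla f$, where $P$ is the orthogonal
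projection onto that subspace. This vector can be far from $\nabla f$. However, a descent
argument uses only the inner product $\ip{\nabla f}{P\nabla f}$, which is never negative.
We discard this term and let the full-space direction supply the progress. What remains is
the usual telescoping argument for stochastic gradient descent \citep{GL}, which we give in
full. The result is \eqref{eq:sk} for all $n\le d$ and all $T$, for the unmodified algorithm.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet[Section~2]{SK}. The objective is $f(x)=\E_\xi F(x,\xi)$ on
$\R^d$. Each $F(\cdot,\xi)$ is bounded in absolute value by $\Omega$, is $L$-Lipschitz, and
has a $\mu$-Lipschitz gradient. Then $\nabla f=\E_\xi\nabla F$ by dominated convergence, and
$f$ has the same three properties. Both $\phi=f$ and $\phi=F(\cdot,\xi)$ satisfy Taylor's
inequality
\begin{equation}\label{eq:taylor}
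|\phi(x+v)-\phi(x)-\ip{\nabla\phi(x)}{v}|\le\tfrac\mu2\|v\|^2 .
\end{equation}
Vectors carry the Euclidean norm and matrices the operator norm. Constants in $O(\cdot)$
depend only on $\Omega$, $L$, and $\mu$, while $c$ and $C$ denote positive absolute constants.

For a matrix $U\in\R^{d\times m}$, draw $s$ uniformly from the unit sphere of $\R^m$, draw
$\xi$ independently, and form the antithetic estimator
\begin{equation}\label{eq:est}
u=Us,\qquad y=\frac{F(x+\delta u,\xi)-F(x-\delta u,\xi)}{2\delta},\qquad G(x,U)=m\,y\,u .
\end{equation}
The two evaluations share $\xi$, as in the definition given by \citet[Section~2]{SK}.
LMRS (their Algorithm~3 with $k_e=k_m=1$) uses fresh draws to iterate
\begin{equation}\label{eq:lmrs}
x^{t+1}=x^t-\alpha g^t,\qquad
g^t=\tfrac{\beta}{2}\,G(x^t,I_d)+\tfrac{1-\beta}{2}\,G(x^t,U_t).
\end{equation}
Here $U_t\in\R^{d\times n}$ is the orthonormalized Jacobian at $x^t$ of a learned map
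$r:\R^d\to\R^n$. After step $t$, a model $h\circ r$ is refitted by Follow the Regularized
Leader (FTRL). The fit minimizes the sum of $(y-\ip{u}{\nabla(h\circ r)(x)})^2$ over all
observed triples $(x,u,y)$, plus $\lambda$ times the norm of the change in
$\nabla(h\circ r)(x^t)$.

\section{Random Search with an Arbitrary Guide}

Our upper bounds use two properties of the learned matrices:
\begin{itemize}
\item \textbf{Predictability:} $U_t$ is determined before the draws of step $t$.
\item \textbf{Normalization:} $\|U_t\|\le1$. This allows zero columns when the Jacobian
loses rank.
\end{itemize}
\citet{SK} also assume that the objective lies on a manifold, that it is
\emph{representable} (each $F(\cdot,\xi)$ equals some model $h\circ r$), and that FTRL is
solved exactly. We need none of these assumptions. Throughout this section the perturbation
radius is any number with
\begin{equation}\label{eq:delta}
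0<\delta\le\frac{2L}{\mu}\sqrt{\frac{\beta}{dT}} .
\end{equation}

\subsection{Warm-up: Exact Function Values}

The pseudocode of LMRS queries $f$ itself, and its original analysis takes $\beta=1/d$.
We begin with this case. Additive noise is also covered, since it cancels in \eqref{eq:est}.
The proof is in Appendix~\ref{app:warm}.

\begin{proposition}\label{prop:warm}
Suppose that $\nabla F(\cdot,\xi)=\nabla f$ for all $\xi$. With $\beta=1/d$ and
$\alpha=1/(4\mu n)$, LMRS satisfies
\[
R_T\le\frac{64\mu\Omega\,nd+3L^2}{T}.
\]
\end{proposition}

Since $R_T\le L^2$ always, this gives $R_T=O(\min\{1,nd/T\})=O(\sqrt{nd/T})$, which implies
\eqref{eq:sk}.

\subsection{Stochastic Function Values}

When the noise affects the gradient, we give more weight to the full-space direction.

\begin{theorem}\label{thm:main}
Let $0<\beta\le1$ and $D=d+n/\beta^2$. With
$\alpha=\frac1{\beta L}\sqrt{2\Omega/(\mu DT)}$, LMRS satisfies
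\begin{equation}\label{eq:main}
R_T\le 8L\sqrt{\frac{2\mu\Omega D}{T}}+\frac{L^2}{T}.
\end{equation}
In particular, $\beta=\sqrt{n/d}$ gives $R_T\le16L\sqrt{\mu\Omega d/T}+L^2/T$, which implies
\eqref{eq:sk}. More generally, \eqref{eq:sk} holds for every
$\beta\in[n^{-1/2}d^{-3/4},1]$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:proofs}. Up to Taylor remainders, $G(x,U)$ has
mean $UU^\top\nabla f(x)$ and second moment $O(m)$. The matrix $U_tU_t^\top$ is positive
semidefinite. Each step therefore decreases $f$ in expectation by at least a constant
multiple of $\alpha\beta\|\nabla f\|^2$, minus a second-order cost
$O(\alpha^2(\beta^2d+n))$. The total decrease is at most $2\Omega$, and $\alpha$ balances
the two resulting terms.
\end{proof}

\section{Parameter Choices and Limitations}\label{sec:limits}

This section examines two stricter readings of the original statement and shows that each
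is false in general. Theorem~\ref{thm:main} does not depend on it. The proofs are in
Appendix~\ref{app:limits}.

\mypara{Mixing weight.} We have proved \eqref{eq:sk} for the original weight $\beta=1/d$
when the gradients are noiseless, and also when $n\ge\sqrt d$. The stated hypotheses do not
support this weight in general, however the other parameters are tuned.

\begin{proposition}\label{prop:beta}
Let $n=2$, $\beta=1/d$, and $1\le T\le d^2/36$, and let $h$ and $r$ range over all smooth
maps. For any $\alpha,\delta,\lambda>0$ there are a representable objective with
$\Omega,L,\mu\le C$, an initialization, and a choice of exact FTRL minimizers for which
$R_T\ge c$.
\end{proposition}

At $T=\lfloor d^2/36\rfloor$, the bound \eqref{eq:sk} would give $R_T=O(d^{-1/6})$. The
example uses the freedom of an unrestricted model class. It leaves open whether $\beta=1/d$
suffices under additional assumptions on the learner.

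\mypara{Noise model.} One second-moment calculation of \citet[Appendix~A.2.3]{SK} allows
separate noise variables in the two evaluations. Their definition of the estimator shares the
noise, and their Appendix~A.3.3 relies on this when it compares the difference quotient with
a directional derivative. For small $n$, sharing is necessary.

\begin{proposition}\label{prop:indep}
Suppose that every evaluation draws its own independent $\xi$.
\begin{enumerate}
\item[(a)] With $\beta=1/2$ and suitable $\alpha,\delta$, LMRS satisfies
$R_T=O(d^{2/3}T^{-1/3})$.
\item[(b)] Let $d$ be large. For every algorithm that outputs $\hat x$ after at most $d^2/2$
evaluations, there is an objective with $\Omega,L,\mu\le1$, representable with $n=1$ in a
fixed model class, such that $\E\|\nabla f(\hat x)\|^2\ge c/\log d$.
\end{enumerate}
\end{proposition}

By (a), the bound \eqref{eq:sk} survives independent noise when $n\ge d^{1/4}$. It fails
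when $n=o(d^{1/4}/\log^{3/2}d)$. To see this, pad $r$ with unused outputs, take
$T=\lfloor d^2/8\rfloor$, and apply (b) to a uniformly chosen iterate. The right side of
\eqref{eq:sk} is then $O((n^2/\sqrt d)^{1/3})=o(1/\log d)$.

\mypara{Benefit of learning.} Theorem~\ref{thm:main} includes $\beta=1$, which is plain
random search. Thus neither \eqref{eq:sk} nor \eqref{eq:main} explains the empirical gains
reported for LMRS.

\section{Related Work}

\mypara{Random search.} \citet{NS} bound the second moment of two-point estimators linearly
in the dimension. \citet{GL} combine such a bound with a descent argument to obtain the rate
$O(\sqrt{d/T})$ for unguided nonconvex search. Our proof follows their scheme, with a direct
Taylor expansion in place of a smoothed objective. The smoothing identity of \citet{FKM}
enters only in Proposition~\ref{prop:indep}(a).

\mypara{Guided random search.} The principle that a mean update only needs to form an acute
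angle with the gradient is classical \citep{PT}. \citet{GES} mix a guiding subspace with
isotropic exploration, which preserves this property. \citet{CWZ} prove for convex
objectives that their guided method keeps the unguided rate under any prior. \citet{RQM}
treat nonconvex objectives and arbitrary predictable subspaces, using exact values and a
control-variate estimator. Robustness to a poor guide is therefore a known idea. Our
contribution is the observation that it suffices for the theorem of \citet{SK}. \citet{Sel}
extend manifold-guided search to meta-learning. We know of no earlier proof of \eqref{eq:sk}
for LMRS that avoids analyzing the learner.

\mypara{Lower bounds.} \citet{Shamir} shows that independent noise forces a quadratic
dependence on $d$ in convex optimization. \citet{XY} prove nonconvex lower bounds when
samples may be reused. Proposition~\ref{prop:indep}(b) concerns globally bounded objectives.
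Its proof uses the trace of the posterior covariance of a gradient, a quantity that
\citet{Wu} use for upper bounds in local Bayesian optimization.

\section{Conclusion}

We derived the convergence theorem for LMRS from two moment bounds and one telescoping sum.
The argument applies to every learner and yields a better rate. A guarantee that reflects the
value of learning the manifold will require quantitative assumptions on the model class.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

Put $\varepsilon=\mu\delta\sqrt d/2$. Condition \eqref{eq:delta} says that
$\varepsilon^2\le\beta L^2/T$.

\subsection{Moments of the Estimator}

\begin{lemma}\label{lem:mom}
Let $U\in\R^{d\times m}$ with $m\le d$ and $\|U\|\le1$. Write $G=G(x,U)$ and
$p=\nabla f(x)$. Then
\[
\E\ip{p}{G}\ge\tfrac12\big(\|U^\top p\|^2-\varepsilon^2\big),\qquad
\E\|G\|^2\le2m\big(\E\|U^\top\nabla F(x,\xi)\|^2+\varepsilon^2\big).
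\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $y=\ip{\nabla F(x,\xi)}{u}+\eta$ with $|\eta|\le\mu\delta/2$, so
$m\eta^2\le\varepsilon^2$. By symmetry $\E ss^\top=I_m/m$, so
$m\,\E\ip{v}{u}^2=\|U^\top v\|^2$ for every fixed $v$. Since $\xi$ and $u$ are independent,
\begin{align*}
\E\ip{p}{G}&=m\,\E\big[\ip{p}{u}^2+\eta\ip{p}{u}\big]
\ge\tfrac m2\,\E\big[\ip{p}{u}^2-\eta^2\big],\\
\E\|G\|^2&\le m^2\,\E y^2\le2m^2\,\E\big[\ip{\nabla F(x,\xi)}{u}^2+\eta^2\big].\qedhere
\end{align*}
\end{proof}

\subsection{Descent Inequality}

Let $p_t=\nabla f(x^t)$ and
$Q_t=\beta\|p_t\|^2+(1-\beta)\|U_t^\top p_t\|^2\ge\beta\|p_t\|^2$. Given the past, $x^t$ and
$U_t$ are fixed, so Lemma~\ref{lem:mom} yields
$\E\ip{p_t}{g^t}\ge\frac14(\E Q_t-\varepsilon^2)$. By \eqref{eq:taylor},
\[
\E f(x^{t+1})\le\E f(x^t)-\tfrac\alpha4(\E Q_t-\varepsilon^2)
+\tfrac{\mu\alpha^2}{2}\,\E\|g^t\|^2 .
\]
Summing over $t$ and using $|f|\le\Omega$ gives
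\begin{equation}\label{eq:descent}
\beta TR_T\le\sum_{t=1}^T\E Q_t
\le\frac{8\Omega}{\alpha}+T\varepsilon^2+2\mu\alpha\sum_{t=1}^T\E\|g^t\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:warm}}\label{app:warm}

Lemma~\ref{lem:mom}, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and $\beta d=1$ give
\[
\E\|g^t\|^2\le\beta^2d\,(\E\|p_t\|^2+\varepsilon^2)
+(1-\beta)^2n\,(\E\|U_t^\top p_t\|^2+\varepsilon^2)\le n(\E Q_t+\varepsilon^2).
\]
As $2\mu\alpha n=\frac12$, the second inequality in \eqref{eq:descent} rearranges to
$\sum_t\E Q_t\le64\mu\Omega n+3T\varepsilon^2$. Divide by $\beta T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\|\nabla F\|\le L$ and $\varepsilon\le L$, Lemma~\ref{lem:mom} gives
$\E\|G\|^2\le4mL^2$. Hence $\E\|g^t\|^2\le2L^2(\beta^2d+n)=2L^2\beta^2D$, and
\eqref{eq:descent} becomes
\[
R_T\le\frac{8\Omega}{\alpha\beta T}+4\mu L^2D\,\alpha\beta+\frac{L^2}{T}.
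\]
Substituting $\alpha$ proves \eqref{eq:main}. If $\beta=\sqrt{n/d}$, then $D=2d$. If
$\beta\ge n^{-1/2}d^{-3/4}$, then $D/T\le2z$ with $z=n^2d^{3/2}/T$. Together with
$R_T\le L^2$, this gives $R_T=O(\min\{1,z^{1/2}\})=O(z^{1/3})$, and
$z^{1/3}=d^{1/2}n^{2/3}T^{-1/3}$ is the last term of \eqref{eq:sk}. \qed

\section{Proofs of the Limitations}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:beta}}

Note that $d\ge6$. We start at the basis vector $x^1=e_1$. Write $(s,\xi,y)$ for the
full-space query of a step and $(s',\xi',y')$ for the subspace query.

\mypara{Case 1, $\delta>1$.} Take $F=f=(x_1-1)\chi(\|x-e_1\|^2)$, where $\chi$ is smooth,
$\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. This factors through $(x_1,\|x-e_1\|^2)$.
Initialize $r=(x_1,x_2)$ and $h=0$. Every evaluation returns zero, this model remains a
minimizer, and the iterate never moves. Thus $R_T=1$.

\smallskip
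In the other two cases $F$ depends only on $z=(x_1,x_2)$ and $\xi$, so it is representable.
We first prescribe $U_t$, and afterwards check that FTRL can return it.

\mypara{Case 2, $\delta\le1<\alpha$.} Take $F=\cos x_1+\frac1{2\alpha}\sin(x_1+\xi)$ with
$\xi$ uniform on $[0,2\pi)$, and $U_t=[e_1,e_2]$. Then
\[
y=\frac{\sin(\delta s_1)}{\delta}\Big(\frac{\cos(x^t_1+\xi)}{2\alpha}-\sin x^t_1\Big),
\]
and likewise for $y'$. So $x_1^{t+1}=a+\zeta$, where $a$ does not involve $\xi'$ and
\[
\zeta=-\frac{1-\beta}{2}\cos(x_1^t+\xi')\,\frac{s_1'\sin(\delta s_1')}{\delta}.
\]
Given all other draws up to this step, $\zeta$ is symmetric. Also $|\zeta|\le\frac12$ and
$\E\zeta^2\ge c$. Therefore
\[
\E\|\nabla f(x^{t+1})\|^2=\E\sin^2(a+\zeta)
=\E[\sin^2a\cos^2\zeta+\cos^2a\sin^2\zeta]\ge\E\sin^2\zeta\ge c/2 .
\]
The first iterate has $\|\nabla f(x^1)\|=\sin1$.

\mypara{Case 3, $\delta\le1$ and $\alpha\le1$.} Fix a smooth map $N:\R^2\to\R^2$ with
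$N(z)=z$ for $\|z\|\le2$ and $N(z)=0$ for $\|z\|\ge3$. Let $K\ge1$ be its Lipschitz constant.
Fix a smooth compactly supported $f$ on $\R^2$ that equals $\|z\|^2/2$ for $\|z\|\le5+2K$.
Take $F=f(z)+\ip{\xi}{N(z)}$ with $\xi$ uniform on the unit circle. If $\|z^t\|\le1$, let
$U_t=[v,e_3]$, where $v$ is a unit vector in the $z$-plane orthogonal to $z^t$. Otherwise let
$U_t=[e_3,e_4]$.

Put $w=(s_1,s_2)$ and $b=(N(z^t+\delta w)-N(z^t-\delta w))/(2\delta)$. As long as
$\|z^t\|\le4+2K$, we have $y=\ip{z^t}{w}+\ip{\xi}{b}$ and
\[
z^{t+1}=\big(I-\tfrac\alpha2ww^\top\big)z^t-\tfrac\alpha2\ip{\xi}{b}w
-\alpha(1-\beta)(s_1')^2\ip{\xi'}{v}v\;\mathbf 1\{\|z^t\|\le1\}.
\]
The first term has norm at most $\|z^t\|$. The other two have total norm at most $2K$ and
vanish if $\|z^t\|\ge4$. By induction $\|z^t\|\le4+2K$ for all $t$, so
$\|\nabla f(x^t)\|=\|z^t\|$.

Let $m_t=\E\|z^t\|^2$. The cross terms in $\E\|z^{t+1}\|^2$ vanish because $\xi$ and $\xi'$
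are independent and centered. We have $\E ww^\top=I_2/d$ and
$(1-\beta)^2\,\E[(s_1')^4\ip{\xi'}{v}^2]=\frac3{16}(1-\beta)^2\ge\frac19$. Markov's inequality
gives $\Pr(\|z^t\|\le1)\ge1-m_t$. Hence
\[
m_{t+1}\ge\Big(1-\frac\alpha d\Big)m_t+\frac{\alpha^2}{9}(1-m_t).
\]
Equivalently, $1-m_{t+1}\le\rho(1-m_t)+\alpha/d$ with
$\rho=1-\alpha/d-\alpha^2/9\in(0,1)$. Since $m_1=1$, for $t\le T$ we obtain
\[
1-m_t\le\frac\alpha d\min\Big\{T,\frac9{\alpha^2}\Big\}\le\frac{3\sqrt T}{d}\le\frac12 .
\]
Thus $R_T\ge\frac12$.

\mypara{Consistency with FTRL.} The FTRL objective depends only on the gradients of the
model at $x^1,\dots,x^t$. These can be assigned freely at distinct points. The minimum is
attained, because the problem at each point is least squares, with an additional coercive
term at $x^t$. If $x^{t+1}$ is a new point, we can modify the minimizing $r$ near $x^{t+1}$
to have any Jacobian there, and it remains a minimizer.

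In Cases 2 and 3 every iterate is almost surely new. First, $y\ne0$ almost surely. This is
clear in Case~2. In Case~3, $y$ is a nonzero affine function of $\xi$ for almost every $w$
(if $z^t=0$, then $b=w$). Second, the fifth coordinate changes by $-\alpha ys_5/2$, and $s_5$
has no atoms given the past and $(\xi,s_1,s_2)$, which determine $y$. \qed

\subsection{Proof of Proposition~\ref{prop:indep}}

\mypara{Part (a).} Let $v$ be uniform in the unit ball of $\R^m$. The divergence theorem gives
$m\,\E[\phi(s)s]=\E\nabla\phi(v)$ for continuously differentiable $\phi$. Taking
$\phi(v)=f(x+\delta Uv)$, we get $\E G=UU^\top\E\nabla f(x+\delta Uv)$. Hence
\[
\E\ip{p}{G}\ge\|U^\top p\|^2-\mu\delta\|U^\top p\|\ge\tfrac12(\|U^\top p\|^2-\mu^2\delta^2),
\]
and \eqref{eq:descent} holds with $\varepsilon=\mu\delta$. Since $|y|\le\Omega/\delta$, we
have $\|g^t\|\le d\Omega/(2\delta)$. For $\beta=\frac12$ this yields
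\[
R_T\le\frac{16\Omega}{\alpha T}+2\mu^2\delta^2+\frac{\mu\alpha d^2\Omega^2}{\delta^2}.
\]
With $\delta=(d^2/T)^{1/6}$ and $\alpha=\delta/(d\sqrt T)$, each term is $O(\delta^2)$.

\mypara{Part (b).} We show that a random Gaussian objective is hard, and then condition it to
be bounded. Let $W$ be a standard Gaussian vector in $\R^{2^d}$ and define
\[
\Phi(x)=\bigotimes_{i=1}^d(\cos x_i,\sin x_i),\qquad
\varphi(x)=\ip{W}{\Phi(x)}/\sqrt d .
\]
At every $x$, the vectors $\Phi$, $\partial_i\Phi$, and $\partial_i\partial_j\Phi$ ($i<j$)
are orthonormal, and $\partial_i^2\Phi=-\Phi$. We may assume that the algorithm makes exactly
$k=\lfloor d^2/2\rfloor$ queries $q_1,\dots,q_k$. Answer them by
$(\varphi(q_j)+\xi_j)/(2B)$, where the $\xi_j$ are independent standard Gaussians and
$B=B(d)$ is fixed below.

Each query is a function of the earlier answers and the algorithm's random seed. By Bayes'
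rule, given the seed and all answers, $W$ is Gaussian with covariance
$(I+A)^{-1}\succeq I-A$, where $A=\frac1d\sum_j\Phi(q_j)\Phi(q_j)^\top$ has trace $k/d$.
By orthonormality,
\begin{equation}\label{eq:post}
\E\|\nabla\varphi(\hat x)\|^2
\ge\frac1d\,\E\sum_{i=1}^d\partial_i\Phi(\hat x)^\top(I-A)\,\partial_i\Phi(\hat x)
\ge1-\frac{k}{d^2}\ge\frac12 .
\end{equation}

Let $M$ be the largest of $\sup|\varphi|$, $\sup\|\nabla\varphi\|$,
$\sup\|\nabla^2\varphi\|$, and $\max_j|\xi_j|$. We bound $M$ by Dudley's inequality and
Gaussian concentration \citep[Corollary~13.2 and Theorem~5.6]{BLM}, in the following form.
If $S$ lies in the ball of radius $2$ about the origin and has Euclidean covering numbers
$\mathcal N(\eta)$, then for $\tau\ge0$,
\[
\Pr\Big(\sup_{a\in S}|\ip{W}{a}|>C+C\int_0^2\sqrt{\log\mathcal N(\eta)}\,d\eta+2\tau\Big)
\le e^{-\tau^2/2}.
\]
Take $S=\{\partial_v^\ell\Phi(x):x\in[0,2\pi]^d,\ \|v\|=1,\ \ell=0,1,2\}$. Its elements have
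squared norm $1$ or $1+4\sum_{i<j}v_i^2v_j^2\le3$. All partial derivatives of $\Phi$ are unit
vectors, so the maps $(x,v)\mapsto\partial_v^\ell\Phi(x)$ have Lipschitz constants polynomial
in $d$. Thus $\log\mathcal N(\eta)\le Cd\log(Cd/\eta)$, and the integral is at most
$C\sqrt{d\log d}$. Periodicity of $\varphi$ and a union bound for the $\xi_j$ now give, for
$d\ge4$ and an absolute constant $C_0$,
\[
\Pr\big(M>C_0\sqrt{\log d}+\tau\big)\le2e^{-\tau^2/2}.
\]

Set $B=(C_0+1)\sqrt{\log d}$. For large $d$ we have $\E[M^2\mathbf 1\{M>B\}]\le\frac14$, so
\eqref{eq:post} implies $\E[\|\nabla\varphi(\hat x)\|^2\mid M\le B]\ge\frac14$. Under this
conditioning, $W,\xi_1,\dots,\xi_k$ remain independent, and the $\xi_j$ have a common
symmetric law on $[-B,B]$. Some fixed $W$ allowed by the conditioning therefore also gives an
expectation of at least $\frac14$. For this $W$, the objective
$F(x,\xi)=(\varphi(x)+\xi)/(2B)$ has $\Omega,L,\mu\le1$ and
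$\E\|\nabla f(\hat x)\|^2\ge1/(16B^2)$. It is representable in the class
$r(x;\theta)=\ip{\theta}{\Phi(x)}$, $h(r;\psi)=r+\psi$. \qed

\end{document}
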